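# Only Two Links Let Multi-Task Feature Selection Profit from Arbitrarily Many Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Selection guarantees for multi-task generalized linear models usually require each relevant row of the parameter matrix to have squared norm of order $m/n$, where $m$ is the number of tasks and $n$ is the sample size per task. Under such a condition, additional tasks soon stop compensating for a weak feature. We ask for which links they can compensate indefinitely, when the link is known but the dispersion and shape of the noise are not. The answer is that there are exactly two, up to affine changes: the identity link of Gaussian regression and the reciprocal link of gamma regression. For these links, a forward backward algorithm recovers the support at the minimax level $\sqrt{m\log d}/n$ for all large $m$, with $n$ nearly linear in the sparsity. Its main ingredient is an estimator for reciprocal regression that has parametric variance and whose mean is exactly proportional to the parameter. For every other analytic link, there are well-conditioned designs on which weak features cannot be identified from any number of tasks.

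## 1 INTRODUCTION

A common assumption in multi-task learning is that all tasks depend on the same few features. There are $m$ tasks, each with $n$ observations of $d$ features. Their parameter vectors are the columns of a matrix $\Theta^*\in\mathbb R^{d\times m}$ with at most $s$ nonzero rows, and the goal is to find those rows.

Tian, Xu and Gu (2016) studied this problem for generalized linear models with cumulant function $\Phi$, extending the forward backward method of Zhang (2009). For the square loss and under sparse eigenvalue conditions, their algorithm recovers the support when every relevant row satisfies

$$\|\Theta^*_{j*}\|^2\gtrsim (m+\log d)/n. \tag{1.1}$$

Conditions of the same order are used for the group Lasso (Lounici et al., 2011) and for debiased estimators (Wang et al., 2016).

Condition (1.1) requires the mean square of a relevant coefficient to exceed $1/n$, however many tasks there are. In the normal means model this is avoidable, since the threshold there is $(\sqrt{m\log d}+\log d)/n$ (Kolar et al., 2011; Butucea et al., 2023). Balasubramanian et al. (2013) also obtain a benefit from many tasks in a linear random effects model. It is natural to ask which $\Phi$ share this property. The estimator of Tian, Xu and Gu involves neither the dispersion nor the base measure of the exponential family. We therefore pose the question in the model that specifies only the mean function $\mu=\Phi'$.

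The obstacle is the incidental parameter problem (Neyman and Scott, 1948). Fitting a nonlinear model leaves a bias in each task, and averaging over tasks does not remove it. With a known likelihood and a nuisance parameter of bounded dimension, the bias can be reduced to any polynomial order in $n$ (Bonhomme et al., 2024), and in some problems to exponential order (Beyhum et al., 2026). Any remaining bias still dominates when $m$ is large enough. Exact elimination is possible in special models, including linear random coefficient models (Chamberlain, 1992) and exponential or logistic models with a task-specific intercept (Wooldridge, 1999; Chamberlain, 2010). Bonhomme (2012) gives a general likelihood approach. In our problem every coefficient is task-specific.

In this paper we answer the question for all analytic links. If $\mu$ is a ratio of two affine functions, the minimax squared row norm is of order $\sqrt{m\log d}/n$ for large $m$. For every other $\mu$, it grows linearly in $m$. To our knowledge, the classification is new, and no guarantee of order $\sqrt m$ valid for arbitrarily large $m$ was available for a nonlinear link on general designs.

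Section 2 describes the method, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The coordinate projection onto $F\subset[d]$ is $P_F$, and $\theta_F=P_F\theta$. The row support of $\Theta^*$ is $F^*$, and $\triangle$ denotes symmetric difference. We assume $d\ge\max(s,9)$. Constants $c,C>0$ may change from line to line and depend only on the quantities $\mu,\mathcal I,\sigma,\rho_\pm,M$ introduced below.

## 2 THE PROPOSED METHOD

We first construct a statistic for a single task and then combine the tasks in a greedy algorithm.

### 2.1 THE MODEL AND THE TASK-WISE ESTIMATOR

Task $i$ has a fixed design $X^{(i)}$ with rows $x^{(i)}_a$, $a\in[n]$. All responses are independent, and

$$\mathbb E\,y^{(i)}_a=\mu(\langle x^{(i)}_a,\theta^*_i\rangle),\qquad \|y^{(i)}_a-\mathbb E\,y^{(i)}_a\|_4\le\sigma . \tag{2.1}$$

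Their laws are otherwise unknown and may differ between observations. The linear predictors lie in a compact interval $\mathcal I$ with nonempty interior. The function $\mu$ is real analytic near $\mathcal I$, and $\mu'$ does not vanish there.

Call $\mu$ *fractional linear* if it is a ratio of two affine functions. After an affine change of the responses, and possibly a change of sign of $\Theta^*$, such a function has one of two forms:

$$\mu(\eta)=\eta\quad\text{(identity)},\qquad \mu(\eta)=\frac1{\eta+\nu}>0\ \text{ on }\mathcal I\quad\text{(reciprocal)}.$$

Fix one task and drop its index. Put $\eta_a=\langle x_a,\theta\rangle$. Let $\omega_a=1$ for the identity link and $\omega_a=\mu(\eta_a)$ for the reciprocal link, and set

$$\Sigma=\frac1n\sum_a\omega_ax_ax_a^\top .$$

If the design has sparse eigenvalues in $[\rho_-,\rho_+]$, then those of $\Sigma$ lie in a known interval $[\lambda_-,\lambda_+]$. It is obtained by multiplying $\rho_\pm$ by the smallest and largest possible values of $\omega_a$. Let $\kappa=\lambda_+/\lambda_-$.

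For a positive semidefinite matrix $G$ and a feature set $F$, define

$$D_F[G]=\begin{cases}(GP_F+P_{F^c})^{-1},& G_{FF}\succeq(\lambda_-/2)\,\mathrm{Id},\\ 0,&\text{otherwise.}\end{cases}$$

In the first case, $D_F[G]G\theta$ consists of the noiseless least squares coefficients on $F$ and the residual correlations off $F$. Moreover,

$$D_F[G]G\theta=\theta_F+D_F[G]G\theta_{F^c}. \tag{2.2}$$

For the identity link take $M=1$. For the reciprocal link take any constant $M$ such that $\mu(M-\mu)\ge3\sigma^2$ on $\mathcal I$. For a set $S$ of observations, write

$$G_S=\frac{2M}n\sum_{a\in S}x_ax_a^\top,\qquad D_S=D_F[G_S].$$

Let $I\subset[n]$. For the identity link, our statistic is the ordinary refit

$$\hat v(F,I)=\frac2n\sum_{a\in I}D_Ix_ay_a .$$

For the reciprocal link, define

$$T(S)=\frac2n\sum_{a\in I}\big(1-\nu M\mathbf 1_{a\in S}\big)\,D_{S\cup\{a\}}\,x_a,\qquad S\subset I, \tag{2.3}$$

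$$\hat v(F,I)=\sum_{S\subset I}T(S)\prod_{a\in S}\frac{y_a}M\prod_{a\in I\setminus S}\Big(1-\frac{y_a}M\Big). \tag{2.4}$$

If the responses lie in $[0,M]$, there is a cheaper *thinned version*: put each $a\in I$ into $S$ independently with probability $y_a/M$, and take $\hat v=T(S)$. Our results hold for both versions.

The essential feature of (2.3) is that each observation is added to the subsample when its own term is computed. This is a matrix form of the familiar use of $1/(B+1)$ to estimate the reciprocal of a binomial probability from a count $B$ (Chao and Strawderman, 1972). It rests on a discrete Stein identity of the kind in Hudson (1978). Dereziński and Mahoney (2019) remove the bias of a matrix inverse by a different device, determinantal weighting.

### 2.2 THE SELECTION ALGORITHM

Split the observations of each task into two sets $I^{(i)}_1,I^{(i)}_2$ by independent fair coins. Define the score

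$$Z_j(F)=\sum_{i=1}^m\operatorname{clip}\Big(\hat v^{(i)}_j(F,I^{(i)}_1)\,\hat v^{(i)}_j(F,I^{(i)}_2)\Big),$$

where clip is the projection onto $[-m^{1/4},m^{1/4}]$. Multiplying estimates from separate halves is the standard way to estimate a square without knowing the variance. Let $L=\lceil4\kappa\log(300\kappa^2)\rceil$.

**Algorithm 1** Forward Backward Selection with Unbiased Scores

1. **Require:** a sparsity bound $s$ and a threshold $\epsilon>0$.
2. **Initialize:** $F=\emptyset$.
3. Run $\lceil\log m\rceil$ rounds with $k=s$. Then, while $k>1$, replace $k$ by $\lceil k/2\rceil$ and run one round. A round has two parts.
   - **Forward.** Repeat $L$ times: add to $F$ the $k$ features outside $F$ with the largest $Z_j(F)$, or all of them if fewer remain.
   - **Backward.** Recompute the scores and delete every $j\in F$ with $Z_j(F)<\epsilon$. If more than $s$ features survive, keep the $s$ with the largest of these scores.
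4. **Output:** $F$.

Adding and pruning features in blocks follows Needell and Tropp (2009) and Jain et al. (2014). The algorithm evaluates the scores $O(\log(ms))$ times. It runs in polynomial time for the identity link and for the thinned version. For general responses, direct evaluation of (2.4) costs an additional factor of at most $2^n$.

## 3 MAIN THEORETICAL RESULTS

We use the following design condition, with $\bar s=(2L+3)s$. For links that are not fractional linear, $\bar s$ may be any fixed multiple of $s$, and the constants then also depend on that multiple.

**Assumption 3.1** (Sparse Eigenvalues). All entries of each $X^{(i)}$ lie in $[-1,1]$, and
$$\rho_-\|u\|^2\le\|X^{(i)}u\|^2/n\le\rho_+\|u\|^2\qquad\text{whenever }\|u\|_0\le\bar s.$$

**Assumption 3.2** (Sample Size). For a sufficiently large constant $C$, we have $n\ge Cs(\log d+\log^2n)$.

Assumption 3.2 does not involve $m$.

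### 3.1 FRACTIONAL LINEAR LINKS

We begin with a single task.

**Theorem 3.3.** Let $\mu$ be fractional linear, and let $\operatorname{supp}\theta\subset F\subset U$ with $|U|\le\bar s$. For every $I$ there is a scalar $q_I\in[0,1]$ such that
$$\mathbb E\,\hat v(F,I)=q_I\,\theta$$
under every noise law satisfying (2.1). If Assumptions 3.1 and 3.2 hold and $I$ is chosen by fair coins, then with probability at least $1-n^{-100}$ over $I$,
$$q_I\ge1-n^{-100},\qquad \big\|\operatorname{Cov}(\hat v_U\mid I)\big\|\le C/n .$$

Thus irrelevant coordinates have mean exactly zero, and no bias accumulates across tasks. This leads to the selection guarantee.

**Theorem 3.4.** Let $\mu$ be fractional linear, let Assumptions 3.1 and 3.2 hold, and let $m\ge n^8$. Suppose that
$$\epsilon\ge C\frac{\sqrt{m\log d}}n\qquad\text{and}\qquad\min_{j\in F^*}\|\Theta^*_{j*}\|^2\ge16\epsilon .$$
Then Algorithm 1 returns $F^*$ with probability at least $1-1/d$.

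A standard argument shows that this order is optimal.

**Proposition 3.5.** Let $s\ge2$ and $m\ge\log d$. Take any link, and any designs with entries in $[-1,1]$ whose first column is all ones. Every selector errs with probability at least $1/2$ on some instance of (2.1) whose nonzero rows all have squared norm at least $c\sqrt{m\log d}/n$.

### 3.2 ALL OTHER LINKS

**Theorem 3.6.** Suppose that $\mu$ is not fractional linear, that Assumption 3.2 holds, and that $s\ge2\log_2n+2$. There are a design $X$ satisfying Assumption 3.1 with $\rho_-=1/40$ and $\rho_+=2$, and a number $b>0$, with the following property. For every $m$, when all tasks have design $X$, every selector errs with probability at least $1/2$ on some instance of (2.1) with
$$\min_{j\in F^*}\|\Theta^*_{j*}\|^2\ge b^2m .$$

To combine these results, let $\Delta_m$ be the minimax threshold. It is the infimum of those $\Delta$ such that, for all designs satisfying Assumption 3.1, some selector has error probability at most $1/3$ on every instance whose nonzero rows have squared norm at least $\Delta$.

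**Corollary 3.7.** Let $\rho_-=1/40$, $\rho_+=2$ and $s\ge2\log_2n+2$, and let Assumption 3.2 hold. For all $m\ge n^8$,

- if $\mu$ is fractional linear, then $c\sqrt{m\log d}/n\le\Delta_m\le C\sqrt{m\log d}/n$;
- otherwise $\Delta_m\ge b^2m$, where $b>0$ does not depend on $m$.

**Remark 3.8.** The function $\Phi'$ is fractional linear exactly when $\Phi$ is quadratic, or is an affine function plus a multiple of $\log|\eta+\nu|$. These are the Gaussian and gamma cumulant functions. For them, Theorem 3.4 improves on the order in (1.1) by a factor $\sqrt{m/\log d}$, assuming only four moments. For the logistic, Poisson and inverse Gaussian links, no method can improve on linear growth in $m$.

**Remark 3.9.** The proof of Theorem 3.6 uses responses with two values, which may be arbitrarily close. One may replace each response by a draw from the nominal exponential family with that value as its mean. The two hypotheses in the proof remain indistinguishable. Hence the conclusion holds under arbitrarily slight overdispersion, provided $\sigma$ accommodates the family. A mixture of Bernoulli laws is Bernoulli, so it also holds for correctly specified logistic regression.

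**Remark 3.10.** The closest earlier classification is that of Chamberlain (2010). In a two-period binary model with a task-specific intercept, he shows that the logistic link is the exceptional case in which identification holds. Our Lemma C.1 uses his convex hull idea. When all coefficients vary with the task and the design is arbitrary, the exceptional links are different.

## 4 CONCLUSIONS AND FUTURE WORK

When only the mean function is known, the identity and reciprocal links are the only ones for which additional tasks compensate for arbitrarily weak features on all well-conditioned designs. For these links, a greedy algorithm attains the minimax threshold.

Several questions remain. We have not optimized the requirement $m\ge n^8$, and Theorem 3.6 does not quantify $b$. For the reciprocal link, we obtain polynomial running time only when the normalized responses are bounded and nonnegative. The study is theoretical, and the method has not been tested empirically.

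## A PROOF OF THEOREM 3.3

We use three published inequalities.

**(I1)** (Tropp, 2012). Consider independent centered symmetric $r\times r$ matrices, each of norm at most $u$, whose second moments have a sum of norm at most $u$. For $\delta\le1$, their sum has norm greater than $\delta$ with probability at most $2re^{-\delta^2/(3u)}$.

**(I2)** (Boucheron et al., 2005). Let $f$ be a function of independent bits, and let $\nabla_ef$ be its change when bit $e$ is flipped. For $p\ge2$,
$$\|f-\mathbb Ef\|_p\le C\sqrt p\,\Big\|\Big(\sum_e(\nabla_ef)^2\Big)^{1/2}\Big\|_p .$$

**(I3)** (Rio, 2009). If $\mathbb E[Y\mid X]=0$, then $\|X+Y\|_4^2\le\|X\|_4^2+3\|Y\|_4^2$.

Fix a task, a set $F$, and a set $U\supset F\cup\operatorname{supp}\theta$ with $|U|\le\bar s$. For later use, we do not assume that $F$ contains the support. Given $I$, let $S$ contain each $a\in I$ independently with probability $p_a=\omega_a/M$. For the identity link this means $S=I$.

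**Lemma A.1.** $\mathbb E[\hat v\mid I]=\mathbb E[D_SG_S\theta\mid I]$.

*Proof.* This is immediate for the identity link. For the reciprocal link, independence of the responses shows that both versions of $\hat v$ have mean $\mathbb E\,T(S)$. Since $Mp_a=1/(\eta_a+\nu)$, we have $1-\nu Mp_a=Mp_a\eta_a$. The matrix $D_{S\cup\{a\}}$ is independent of $\mathbf 1_{a\in S}$, so
$$\mathbb E\big[(1-\nu M\mathbf 1_{a\in S})D_{S\cup\{a\}}\big]=Mp_a\eta_a\,\mathbb E D_{S\cup\{a\}}=M\eta_a\,\mathbb E[\mathbf 1_{a\in S}D_S].$$
Multiply by $2x_a/n$, use $\eta_a=x_a^\top\theta$, and sum over $a\in I$. ∎

Fix a small constant $\delta\le\min(1,\lambda_-/10)$. Its value is chosen in Lemma B.1, and the constant in Assumption 3.2 is chosen afterwards. Call $G$ *$t$-close* if $\|(G-\Sigma)_{UU}\|\le t$. Call $I$ *good* if $\mathbb E[G_S\mid I]$ is $\delta$-close. Inequality (I1), with $u=Cs/n$, gives

$$\mathbb P(I\text{ is not good})\le\pi,\qquad \mathbb P(G_S\text{ is not }2\delta\text{-close}\mid I)\le\pi\ \text{ for good }I, \tag{A.1}$$

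where $\pi=\exp(-100\log^2n)$.

The rows of $D_S$ indexed by $U$ vanish outside the columns $U$, and $\|(D_S)_{UU}\|\le C(1+\|(G_S)_{UU}\|)$. This norm is at most $C$ when $G_S$ is $3\delta$-close, and at most $Cs$ always. In particular, $\|T(S)_U\|\le Cs^{3/2}\le n^2$.

**Lemma A.2.** Let $z$ be a unit vector supported in $U$, and let $\gamma=1+\sqrt s\,\|\theta_{F^c}\|$. Conditionally on a good $I$,
$$\|\langle z,\hat v-\mathbb E\hat v\rangle\|_4\le C\gamma/\sqrt n .$$
Conditionally on any $I$, $\|\langle z,\hat v\rangle\|_4\le2n^2$.

*Proof.* Put $\alpha_a=z^\top D_Sx_a$. By Assumption 3.1, $\sum_a\alpha_a^2\le Cn$ when $G_S$ is $2\delta$-close, and $\sum_a\alpha_a^2\le Cns^2$ always. For the identity link, the centered statistic is $\frac2n\sum_{a\in I}\alpha_a(y_a-\eta_a)$, and (I3) gives both claims. We treat the reciprocal link in three steps.

*Step 1: changing one observation.* Suppose that $G_S$ is $2\delta$-close. Changing at most two elements of $S$ leaves it $3\delta$-close, so the cutoff in the definition of $D_F$ is inactive throughout this step. Write
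$$h=2M/n,\qquad \bar x_a=P_Fx_a,\qquad K_{ea}=h\,\bar x_e^\top D_Sx_a,\qquad Y=\max_{e\in I}|\langle\bar x_e,T(S)\rangle| .$$
The matrix $K$ is symmetric, because it involves only $(G_S)_{FF}^{-1}$. Assumption 3.1 gives

$$|K_{ea}|\le Cs/n,\qquad\sum_aK_{ea}^2\le Cs/n. \tag{A.2}$$

Adding $a$ to $S$ adds $hx_a\bar x_a^\top$ to $D_S^{-1}$. The Sherman–Morrison formula therefore gives
$$T(S)=\frac2n\sum_{a\in I}w_aD_Sx_a,\qquad w_a=\frac{1-\nu M\mathbf 1_{a\in S}}{1+\mathbf 1_{a\notin S}K_{aa}},\qquad |w_a|\le C .$$
Consequently,

$$\sum_{a\in I}w_aK_{ea}=M\langle\bar x_e,T(S)\rangle. \tag{A.3}$$

Now flip the membership of $e$. In $f=\langle z,T(S)\rangle$, the term $a=e$ changes by at most $C|\alpha_e|/n$. By Sherman–Morrison, a term $a\ne e$ changes by
$$\mp\frac2n\,w_aK_{ea}\,\frac{z^\top D_{S\cup\{a\}}x_e}{1\pm h\,\bar x_e^\top D_{S\cup\{a\}}x_e},$$
where the sign depends only on whether $e$ is added or removed. A second application of the formula gives
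$$z^\top D_{S\cup\{a\}}x_e=\alpha_e+O(|\alpha_aK_{ea}|),\qquad h\,\bar x_e^\top D_{S\cup\{a\}}x_e=K_{ee}+O(K_{ea}^2).$$
The fraction above thus equals $\alpha_e/(1\pm K_{ee})+O(|\alpha_aK_{ea}|+|\alpha_e|K_{ea}^2)$. Summing over $a$ and using (A.2) and (A.3),
$$|\nabla_ef|\le\frac Cn\Big(|\alpha_e|(1+Y)+\sum_aK_{ea}^2|\alpha_a|\Big).$$
The symmetric matrix $(K_{ea}^2)$ has row sums at most one, and hence norm at most one. Therefore

$$\sum_e(\nabla_ef)^2\le C(1+Y)^2/n. \tag{A.4}$$

*Step 2: bounding $Y$.* Let $V_p=\sup_z\|\langle z,T-\mathbb ET\rangle\|_p$, where $z$ ranges over unit vectors supported in $U$. Let $p_0=\lceil\log n\rceil\ge4$. For good $I$ and $2\le p\le p_0$, (I2), (A.1) and (A.4) give

$$V_p\le C\sqrt{p/n}\,(1+\|Y\|_p)+C\sqrt p\,n^3\pi^{1/p}\le C\sqrt{p/n}\,(1+\|Y\|_p). \tag{A.5}$$

By Lemma A.1 and (2.2),
$$\mathbb ET=\mathbb P(D_S\neq0)\,\theta_F+\mathbb E[D_SG_S\theta_{F^c}].$$
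The last vector has norm at most $C\|\theta_{F^c}\|$ on $U$. Also $|\langle x_e,\theta_F\rangle|\le|\eta_e|+\sqrt s\,\|\theta_{F^c}\|$. Hence $|\langle\bar x_e,\mathbb ET\rangle|\le C\gamma$ for every $e$, and
$$\|Y\|_{p_0}\le C\gamma+n^{1/p_0}\sqrt{\bar s}\,V_{p_0}\le C\gamma+C\sqrt{\frac{s\log n}n}\,(1+\|Y\|_{p_0}).$$
By Assumption 3.2, the last coefficient is at most $1/2$. So $\|Y\|_{p_0}\le C\gamma$, and (A.5) gives $V_4\le C\gamma/\sqrt n$. Together with $\|T(S)_U\|\le n^2$, this proves the lemma for the thinned version.

*Step 3: general responses.* The statistic (2.4) is affine in each response, so
$$\langle z,\hat v\rangle=\sum_{A\subset I}f_A\prod_{a\in A}(y_a-\omega_a)$$
for deterministic coefficients $f_A$. Applying (I3) one coordinate at a time gives
$$\|\langle z,\hat v-\mathbb E\hat v\rangle\|_4^2\le\sum_{A\ne\emptyset}(3\sigma^2)^{|A|}f_A^2 .$$
Substituting $M\mathbf 1_{a\in S}$ for $y_a$ turns $\hat v$ into $T(S)$. These variables have mean $\omega_a$ and variance $\omega_a(M-\omega_a)\ge3\sigma^2$. The last sum is therefore at most $\operatorname{Var}\langle z,T(S)\rangle$, for every $I$. Both claims follow. ∎

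*Proof of Theorem 3.3.* Here $\theta_{F^c}=0$. Lemma A.1 and (2.2) give the mean, with $q_I=\mathbb P(D_S\ne0\mid I)$. The remaining claims follow from (A.1) and Lemma A.2. ∎

## B PROOF OF THEOREM 3.4

Let $\tau=\sqrt{m\log d}/n$ and $v^{(i)}(F)=D_F[\Sigma_i]\Sigma_i\theta_i^*$. For $J\subset[d]$, define
$$Z_J(F)=\sum_{j\in J}Z_j(F),\qquad W_J(F)=\sum_i\|v^{(i)}(F)_J\|^2,\qquad N_J=\sum_{j\in J}\|\Theta^*_{j*}\|^2 .$$
Write $E(F)=N_{F^c}$ for the signal that $F$ misses. Let $\alpha=\min(1/2,\lambda_-^2/16)$.

**Lemma B.1.** With probability at least $1-1/d$, for all $F,J$ of size at most $(L+1)s$,
$$|Z_J(F)-W_J(F)|\le\alpha\big(W_J(F)+E(F)\big)+C_1\big(|J|+|F\triangle F^*|\big)\tau .$$

*Proof.* Fix $F$ and a nonempty $J$. Put $U=F\cup J\cup F^*$ and $k=|J|+|F\triangle F^*|\le Cs$.

Consider one task, and let $A=\|v_J\|^2+\|\theta_{F^c}\|^2$. The linear predictors are bounded, so $\|\theta\|\le C$ and $A\le C$. By (2.2), the norm of $(D_SG_S\theta-v)_J$ is at most $C\delta\sqrt A$ when $G_S$ is $2\delta$-close, and at most $n^2\sqrt A$ always.

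Let $\hat v^1,\hat v^2$ be the estimates from the two halves. They are independent given the split. Lemma A.1 and (A.1) show that their conditional means are within $C\delta\sqrt A$ of $v$ on $J$ when both halves are good. It follows that
$$\big|\mathbb E\langle\hat v^1_J,\hat v^2_J\rangle-\|v_J\|^2\big|\le C\delta A,$$
with $C$ independent of $\delta$.

When both halves are good, Lemma A.2 bounds the conditional second moment of this inner product by
$$C\big(A^2+A\gamma^2/n+k\gamma^4/n^2\big).$$
Here $\gamma^4\le C(1+s^2A)$. The other splits contribute at most $C\pi k^2n^8$. Thus
$$\mathbb E\langle\hat v^1_J,\hat v^2_J\rangle^2\le CnA+Ck/n^2 .$$

The same lemma gives $\mathbb E(\hat v^1_j\hat v^2_j)^4\le C$. Clipping one product therefore causes an error with mean absolute value at most $Cm^{-3/4}$ and second moment at most $Cm^{-1/2}$. Since $m\ge n^8$, the last displayed bound also holds after clipping.

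Now sum over tasks. The values of $A$ add up to $\mathcal A=W_J(F)+E(F)$, and each clipped summand is bounded by $km^{1/4}$. Take $t=5k\log d$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,
$$|Z_J-W_J|\le C\delta\mathcal A+Ckm^{1/4}+C\sqrt{t(n\mathcal A+mk/n^2)}+Ckm^{1/4}t .$$
Use $\sqrt{tn\mathcal A}\le\delta\mathcal A+tn/\delta$, together with $t\le Cn$ and $m\ge n^8$. The right side is then at most $C\delta\mathcal A+Ck\tau/\delta$. Choose $\delta$ so that $C\delta\le\alpha$.

At most $(2d)^k$ pairs $(F,J)$ have a given value of $k$, and $\sum_{k\ge1}2(2d)^kd^{-5k}\le1/d$. ∎

We work on the event of Lemma B.1. Define
$$\Psi(F)=E(F)+\epsilon|F\setminus F^*| .$$
The signal condition implies $\Psi(F)\ge\epsilon|F\triangle F^*|$.

**Lemma B.2.** Let $\epsilon\ge C_1\tau$. Suppose that a round with block size $k\le s$ starts from a set $F$ with $|F|\le s$, $|F\setminus F^*|\le k$ and $|F^*\setminus F|\le k$. Then its output $F'$ satisfies
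$$\Psi(F')\le\Psi(F)/4+C_2k\tau ,$$
where $C_2\ge1$ does not depend on $\epsilon$.

*Proof.* Every set visited in the forward part differs from $F^*$ in at most $(L+2)k$ elements. For such a set $F$, let $\beta_i=v^{(i)}(F)_F$. This vector minimizes $(\theta^*_i-\beta)^\top\Sigma_i(\theta^*_i-\beta)$ over $\beta$ supported in $F$. Let $R_i$ be the minimum, and let $R(F)=\sum_iR_i$. The sparse eigenvalue bounds give

$$\lambda_-E(F)\le R(F)\le\lambda_+E(F),\qquad\sum_i\|\theta_i^*-\beta_i\|^2\le\kappa E(F). \tag{B.1}$$

*Forward part.* The vector $g_i=\Sigma_i(\theta_i^*-\beta_i)$ vanishes on $F$ and equals $v^{(i)}$ off $F$. Hence
$$R_i=\langle g_i,\theta_i^*-\beta_i\rangle\le\|(g_i)_{F^*\setminus F}\|\sqrt{R_i/\lambda_-},$$
which gives $W_{F^*\setminus F}\ge\lambda_-R(F)$. For $J$ disjoint from $F$, the candidates $\beta_i+(g_i)_J/\lambda_+$ show that
$$R(F\cup J)\le R(F)-W_J/\lambda_+ .$$

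Let $J$ be the selected block. Let $J'\subset F^c$ have the same size and contain $F^*\setminus F$. Since $Z_J\ge Z_{J'}$, Lemma B.1 gives
$$W_J\ge\tfrac13W_{J'}-\tfrac43\alpha E(F)-Ck\tau\ge\tfrac14\lambda_-R(F)-Ck\tau .$$
Each forward step therefore satisfies $R(F\cup J)\le(1-\frac1{4\kappa})R(F)+Ck\tau$. If $F$ is the initial set and $F^+$ is the set after $L$ steps, then

$$E(F^+)\le\kappa e^{-L/(4\kappa)}E(F)+Ck\tau. \tag{B.2}$$

*Backward part.* All scores below are computed at $F^+$. By (B.1), we have $W_J\le\kappa E(F^+)$ for $J\subset F^+\setminus F^*$, and $W_J\ge N_J/2-\kappa E(F^+)$ for $J\subset F^+\cap F^*$. In the second case we also have $C_1|J|\tau\le N_J/8$. Lemma B.1 then gives, with $\Gamma=2\kappa E(F^+)+Ck\tau$,

$$Z_J\le\Gamma\ \ (J\subset F^+\setminus F^*),\qquad Z_J\ge N_J/8-\Gamma\ \ (J\subset F^+\cap F^*). \tag{B.3}$$

The retained irrelevant features satisfy $\epsilon|F'\setminus F^*|\le Z_{F'\setminus F^*}\le\Gamma$.

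Let $J_1$ be the set of relevant features deleted by the threshold. Then $Z_{J_1}\le\epsilon|J_1|\le N_{J_1}/16$, so (B.3) gives $N_{J_1}\le16\Gamma$.

Let $J_2$ be the set of relevant features deleted by the size limit. If it is nonempty, then $|F'|=s\ge|F^*|$, so $|F'\setminus F^*|\ge|J_2|$. Every retained score is positive and at least as large as every score in $J_2$. Hence $Z_{J_2}\le Z_{F'\setminus F^*}\le\Gamma$, and $N_{J_2}\le16\Gamma$.

Altogether,
$$\Psi(F')\le E(F^+)+33\Gamma\le67\kappa E(F^+)+Ck\tau .$$
The lemma follows from (B.2) and the choice of $L$. ∎

*Proof of Theorem 3.4.* Take $\epsilon\ge\max(C_1,6C_2)\tau$. The hypotheses of Lemma B.2 always hold when $k=s$. Since $\Psi(\emptyset)\le Cm$, the first $\lceil\log m\rceil$ rounds leave
$$\Psi\le C+\tfrac43C_2s\tau\le3C_2s\tau .$$

Suppose that $\Psi(F)\le3C_2k\tau$. Then $|F\triangle F^*|\le k/2$, so Lemma B.2 applies with $k'=\lceil k/2\rceil$ and gives
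$$\Psi(F')\le\tfrac34C_2k\tau+C_2k'\tau\le3C_2k'\tau .$$
By induction, the output satisfies $|F\triangle F^*|\le1/2$. Hence $F=F^*$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF PROPOSITION 3.5

Fix $t_0\ne0$ in the interior of $\mathcal I$, and use Gaussian noise with standard deviation $\sigma/2$. Under the reference law $P_0$, every task has parameter $t_0e_1$. Under $P_j$, for $2\le j\le d$, the tasks have parameters $t_0e_1\pm be_j$ with independent fair signs. Take $b^2=c\sqrt{\log d/m}\,/n$.

In one task, let $u_\pm$ be the two mean shifts divided by $\sigma/2$. Taylor's theorem gives $\|u_\pm\|^2\le Cnb^2\le1$ and $\|u_++u_-\|^2\le Cnb^4$. If $u,u'$ are independent draws from $\{u_+,u_-\}$, the chi-square divergence for this task is
$$\mathbb Ee^{\langle u,u'\rangle}-1\le\|\mathbb Eu\|^2+\mathbb E\langle u,u'\rangle^2\le Cn^2b^4 .$$
Thus $\mathrm{KL}(P_j\|P_0)\le Cc^2\log d$. For small $c$ and $d\ge9$, Fano's inequality gives error probability at least $1/2$. Both nonzero rows have squared norm at least $mb^2=c\sqrt{m\log d}/n$. ∎

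### C.2 PROOF OF THEOREM 3.6

Fix $t_0\ne0$ in the interior of $\mathcal I$. All linear predictors below will be close to $t_0$. Let each response take the two values $\mu(t_0)\pm\sigma/2$, with probabilities determined by its mean. This law satisfies (2.1).

**Lemma C.1.** Consider parameters $\theta(t)+\beta e_j$, where $t$ ranges over an open set $O$ and the vectors $\theta(t)$ have a common support that excludes $j$. Suppose that the observations with nonconstant means fall into groups of sizes $n_g$, and that all observations in group $g$ have mean $u_g(t,\beta)$. Suppose also that the functions
$$\prod_gu_g(t,0)^{k_g},\qquad0\le k_g\le n_g,$$
are linearly independent on $O$. Then there are two finitely supported priors, one with $\beta=0$ and one with a fixed $\beta\ne0$, under which the responses have the same law.

*Proof.* Let $\Lambda(t,\beta)\in\mathbb R^r$ list the monomials other than $1$. By linear independence, there are $t^0,\dots,t^r\in O$ such that the points $\Lambda(t^l,0)$ form a nondegenerate simplex. For small $\beta\neq0$, the average of the points $\Lambda(t^l,\beta)$ lies inside this simplex, so it is a convex combination of the vertices. This gives two priors with the same mean of $\Lambda$. The probability of each response vector is an affine function of $\Lambda$, so the two laws agree. ∎

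Draw the columns of $\Theta^*$ independently from either prior. The data have the same law for every $m$, while the row supports differ. The priors are finite, so all nonzero coefficients have absolute value at least some $b>0$. It therefore suffices to construct a design to which Lemma C.1 applies.

**The base design.** Let $Q\le s-2$ be a power of two, and let $H$ be a $Q\times Q$ Hadamard matrix whose first column is all ones. Let $A$ consist of $Q$ groups of $\lfloor n/(3Q)\rfloor$ observations. Let $B$ be a disjoint set of $\lfloor n/3\rfloor$ observations. The design has the following columns:

- an intercept, whose coefficient is fixed at $t_0$;
- $Q$ columns, the $l$-th of which equals $H_{gl}$ on group $g$ of $A$ and zero elsewhere;
- the indicator of $B$, whose coefficient is $\beta$.

The sets $A$, $B$ and $(A\cup B)^c$ each contain at least $n/4$ observations. All columns other than $\mathbf 1,\mathbf 1_A,\mathbf 1_B$ are orthogonal to these three and to each other. It follows that the normalized Gram matrix has its spectrum in $[1/20,5/3]$.

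Append independent random sign columns until there are $d$ columns. For a fixed unit vector $u$, the quantity $\|Xu\|^2/n$ deviates from its mean by more than a given small constant with probability at most $2e^{-cn}$. Take a union bound over a net of the $\bar s$-sparse unit vectors, of size $(Cd)^{\bar s}$. By Assumption 3.2, some realization has its sparse eigenvalues strictly inside $(1/40,2)$. Sufficiently small perturbations preserve this property.

Let $\psi$ be the local inverse of $\mu$. Since $\mu$ is not fractional linear, $\psi$ is either not rational or is rational of degree at least two.

**Case 1: $\psi$ is not rational.** Let $Q$ be the smallest power of two with $2^Q>n$. Then $Q\le2\log_2n\le s-2$. For a small vector $\varepsilon\in\mathbb R^Q$, change the $l$-th Hadamard column on $B$ from zero to $\sum_g\varepsilon_gH_{gl}$. Give these columns the coefficients $H^{-1}t$, with $t$ in a small cube around zero. The group means are
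$$u_g=\mu(t_0+t_g)\quad(1\le g\le Q),\qquad u_B=\mu(t_0+\langle\varepsilon,t\rangle+\beta).$$

Let $\mathbb K=\mathbb R(u_1,\dots,u_Q)$, viewed as a field of meromorphic germs in $t$. Since $\psi$ is not rational, the one-variable functions $u_g^k$ and $t_gu_g^k$, $k\ge0$, are linearly independent over $\mathbb R$. Their tensor products are then independent too. Hence the $2^Q$ square-free monomials in $t_1,\dots,t_Q$ are linearly independent over $\mathbb K$.

We claim that there is $\zeta\in\mathbb R^Q$ such that $1,\langle\zeta,t\rangle,\dots,\langle\zeta,t\rangle^n$ are linearly independent over $\mathbb K$. If some $t_g$ is transcendental over $\mathbb K$, take $\zeta=e_g$. Otherwise $\mathbb K(t_1,\dots,t_Q)$ is a finite extension of degree at least $2^Q>n$. By the primitive element theorem, a real linear combination of the $t_g$ generates it, which proves the claim.

Take $\varepsilon=h\zeta$ and $\beta=0$. As $h\to0$,
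$$r_h:=\frac{u_B-\mu(t_0)}{h\,\mu'(t_0)}\longrightarrow\langle\zeta,t\rangle$$
uniformly on the cube. Linear independence of finitely many functions survives small uniform perturbations. So, for small $h\ne0$, the functions $r_h^{k}\prod_gu_g^{k_g}$ with all exponents at most $n$ are independent. Since $r_h$ is a nonconstant affine function of $u_B$, the same holds with $u_B$ in place of $r_h$.

Let $O$ be the dense open subset of the cube on which all coordinates of $H^{-1}t$ are nonzero. Lemma C.1 applies.

**Case 2: $\psi$ is rational of degree at least two.** Let $\mathcal C$ be the set of finite critical values of $\psi$ on the Riemann sphere. This set is finite, so we may choose $t_0\notin\mathcal C$. Take $Q=1$. Perturb the column $\mathbf 1_A$ to a column $(\xi_a)$ with nonzero entries in $[-1,1]$ such that the sets
$$\mathcal C_a=(\mathcal C-t_0)/\xi_a,\qquad a\in[n],$$
are pairwise disjoint. A generic small perturbation has this property. Give this column the coefficient $t$, and let each observation form its own group. Then $u_a(t)=\mu(t_0+\xi_at)$ when $\beta=0$.

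Suppose that a polynomial $P$, affine in each of its $n$ variables, satisfies $P(u_1(t),\dots,u_n(t))=0$ on an interval. This identity persists under analytic continuation in $\mathbb C\setminus\bigcup_a\mathcal C_a$.

A simple loop around a point of $\mathcal C_a$ permutes the branches of $u_a$ and fixes every branch of the other coordinates. The loops around the points of $\mathcal C_a$ act transitively on the branches of $u_a$, because $\psi^{-1}(\mathbb C\setminus\mathcal C)$ is a sphere with finitely many points removed and is therefore connected. Thus, for generic $t$, the polynomial $P$ vanishes on the entire product
$$\prod_{a=1}^n\psi^{-1}(t_0+\xi_at).$$
Each factor contains at least two finite points, and $P$ is affine in each variable. Hence $P=0$.

The square-free monomials in $u_1,\dots,u_n$ are therefore linearly independent. Lemma C.1 applies with $O$ a small interval of positive values of $t$. This completes the proof of Theorem 3.6. ∎

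Corollary 3.7 follows from Theorems 3.4 and 3.6, together with Proposition 3.5 applied to the base design.
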